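# Smoothness Barriers for Data-Enabled Extremum Seeking with Polynomial Regressors on the Ball

Claude

*Autonomous unpublished manuscript*

**Abstract:** Data-enabled extremum seeking replaces dithering by a record of past measurements, and it is expected to become arbitrarily accurate as basis functions are added. We show that a careful choice of the record cannot always secure this. We study the projected-gradient scheme on the unit ball of $\mathbb R^n$, with polynomial regressors of total degree $d$ and recording sites chosen independently of the cost. If $2\le s<(n-1)/4$, then for every sequence of full-rank records there is one strongly convex $C^s$ cost with the following property. For infinitely many $d$ and all small optimizer gains, the closed loop has an exponentially stable equilibrium at distance at least $1/4$ from the minimizer. For $n\ge4$, monomial regressors, and records of polynomial size and bounded leverage, we also find the critical smoothness. Convergence that is uniform over bounded classes of uniformly strongly convex $C^s$ costs is impossible for $2\le s<(n+1)/2$, and an explicit record achieves it for $s>(n+1)/2$.

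**Keywords:** Extremum seeking, concurrent learning, lower bounds, polynomial approximation.

## 1. INTRODUCTION

Stored measurements let a feedback optimizer learn about an unknown cost without continually perturbing the plant. A controller that relies on them usually fits a finite model, and the true cost rarely belongs to that model. It is therefore important to know whether a larger model and a better record can always remove the resulting error.

Classical extremum seeking (ES) obtains gradient information from a dither (Krstić and Wang, 2000; Tan et al., 2006) or from a persistently excited estimator (Guay and Zhang, 2003). Building on concurrent learning (Chowdhary and Johnson, 2010), Poveda et al. (2019) introduced data-enabled ES (DEES), which combines the current measurement with a record satisfying a rank condition. Their Theorem 7 asserts convergence to any prescribed neighborhood of the minimizers of a convex $C^1$ cost once there are enough basis functions. A cooperative version appears in Poveda et al. (2021). Eising and Cortés (2023) give data-based guarantees for costs in the span of a known basis. Multiple stable stationary solutions of dithered ES on dynamic plants were found by Trollberg and Jacobsen (2018).

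The closest earlier results come from approximation theory. Following the divergence theorem of Faber (1914), Sündermann (1984) proved that every projection onto polynomials of degree $d$ on the ball has uniform norm at least of order $d^{(n-1)/2}$. Certain orthogonal projections attain this order (Xu, 2001). These results do not settle the behavior of DEES. The algorithm refits its model with a measurement taken at the very point where the gradient is needed, so its estimate is not the gradient of a fixed projection.

This paper gives three results for polynomial regressors on the ball, with recording sites fixed in advance.

- Theorem 6 is a Faber-type theorem that survives the moving measurement. For $n\ge10$, every sequence of full-rank records produces stable false optima, at infinitely many degrees, for some strongly convex cost. That cost can have any smoothness $2\le s<(n-1)/4$.
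- Theorem 9 raises the barrier to $(n+1)/2$ for monomials and records of polynomial size and bounded leverage. This is a worst-case statement over a class of costs.
- Theorem 10 constructs records of that kind, for $n\ge4$, which succeed at every smoothness above $(n+1)/2$.

Section 2 collects notation and classical facts. Section 3 proves the lower bounds, Section 4 gives the matching construction, and Section 5 concludes.

## 2. PRELIMINARIES AND NOTATION

Throughout, $n\ge4$ and $\lambda:=(n-1)/2$. The closed unit ball of $\mathbb R^n$ is $K$, and $\mathrm P_K$ is the Euclidean projection onto it. The polynomials of total degree at most $d$ form the space $\mathcal P_d$, and $\dim\mathcal P_d-\dim\mathcal P_{d-1}\ge cd^{2\lambda}$. Positive constants $c,C$ do not depend on $d$, which is always taken sufficiently large.

We write $C^s=C^s(K)$, a Hölder space when $s$ is not an integer. Its elements are extended to $\mathbb R^n$ by a fixed bounded linear operator (Stein, 1970, Ch. VI).

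Let $\mathbb S$ be the unit sphere of $\mathbb R^{n+1}$, with uniform probability measure $\sigma$ and $L^2(\sigma)$ norm $\|\cdot\|_2$. For $\xi=(x,\tau)\in\mathbb S$, put $\bar\xi=(x,-\tau)$. We identify functions on $K$ with functions on $\mathbb S$ that are even in $\tau$. The even polynomials of degree at most $d$ on $\mathbb S$ are then $\mathcal P_d$, and the odd ones are $\tau\mathcal P_{d-1}$. Also,
$$|\nabla_{\mathbb S}u|^2=|\nabla u|^2-(x^\top\nabla u)^2\ge\tau^2|\nabla u|^2. \tag{1}$$

We use the following classical facts.

**(A)** A polynomial $F$ of degree at most $d$ on $\mathbb S$ satisfies $\|\nabla_{\mathbb S}F\|_\infty\le d\|F\|_\infty$ and $\|F\|_\infty\le Cd^{n/2}\|F\|_2$ (Dai and Xu, 2013). If $q\in\mathcal P_d$, then $\|\nabla q\|_\infty\le d^2\|q\|_\infty$ on $K$ (Kellogg, 1928).

**(B)** The spherical harmonics of degree $k$ on $\mathbb S$ have reproducing kernel $Z_k(\xi^\top\eta)$, where
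$$Z_k(\cos\theta)=\Big(1+\frac k\lambda\Big)\sum_{j=0}^k g_jg_{k-j}\cos((k-2j)\theta) \tag{2}$$
and $g_j=\binom{j+\lambda-1}{j}\le C(j+1)^{\lambda-1}$ (Dai and Xu, 2013, Ch. 1; Szegő, 1975, §4.9).

**(C)** The kernel $D:=\sum_{k<d}Z_k$ satisfies, for $0\le\theta\le\pi$,
$$|D(\cos\theta)|+d^{-1}|\partial_\theta D(\cos\theta)|\le Cd^\lambda(\sin\theta+1/d)^{-\lambda-1}. \tag{3}$$
Indeed, $D$ is a multiple of order $d^{n/2}$ of the Jacobi polynomial $P_{d-1}^{(n/2,\,n/2-1)}$; see Szegő (1975, (4.5.3), (4.21.7), Thm. 7.32.2).

**(D)** If $f\in C^s$ with $s\ge1$, some $q\in\mathcal P_d$ satisfies $\|f-q\|_\infty+d^{-1}\|\nabla(f-q)\|_\infty\le Cd^{-s}\|f\|_{C^s}$ (Bagby et al., 2002).

Finally, if $y^\top z>0$, the BFGS matrix
$$H(z,y):=I-\frac{zz^\top}{|z|^2}+\frac{yy^\top}{y^\top z}$$
is positive definite, maps $z$ to $y$, and has determinant $y^\top z/|z|^2$.

## 3. LIMITS OF DATA-ENABLED EXTREMUM SEEKING

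The task is to minimize a convex cost $f\in C^2$ over $K$ from measurements of its values. The controller has a regressor $\phi$, recorded values at sites $x_1,\dots,x_{\bar k}\in K$, and the value at its current state. Sites may be repeated.

### 3.1 Feedback Structure

Put $\omega:=(1+|\phi|^2)^{-2}$ and $x_0:=x$. The projected DEES algorithm of Poveda et al. (2019, eq. (32)) is
$$\dot{\hat w}=-\alpha\sum_{k=0}^{\bar k}\omega(x_k)\phi(x_k)\big(\hat w^\top\phi(x_k)-f(x_k)\big), \tag{4a}$$
$$\dot x=\varepsilon\big[-x+\mathrm P_K\big(x-\nabla\phi(x)^\top\hat w\big)\big], \tag{4b}$$
where $\alpha,\varepsilon>0$ and $x(0)\in K$. The set $K$ is forward invariant.

**Assumption 1.** For each $d$, the entries of $\phi$ form a basis of $\mathcal P_d$. The basis and the sites may depend on $d$ but not on $f$, and
$$M:=\sum_{k=1}^{\bar k}\omega(x_k)\phi(x_k)\phi(x_k)^\top\succ0. \qquad\square$$

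The last requirement is the sufficient richness condition of Poveda et al. (2019).

Let $\mu:=\sum_{k\ge1}\omega(x_k)\delta_{x_k}$, and let $L_df\in\mathcal P_d$ be the least-squares fit of $f$ in $L^2(\mu)$. Define
$$\kappa(x):=\phi(x)^\top M^{-1}\phi(x)=\max_{0\ne q\in\mathcal P_d}\frac{q(x)^2}{\int q^2\,d\mu},\qquad b:=\frac{\omega\nabla\kappa}{2(1+\omega\kappa)}. \tag{5}$$

For frozen $x$, system (4a) has a unique equilibrium $w_f(x)$, which is $C^1$ in $x$. By the Sherman–Morrison formula, $w_f(x)$ equals the coefficient vector of $L_df$ plus $\omega M^{-1}\phi\,(f-L_df)/(1+\omega\kappa)$, evaluated at $x$. The learned gradient is therefore
$$G_df:=\nabla\phi^\top w_f=\nabla L_df+(f-L_df)\,b. \tag{6}$$
The last term is the contribution of the current measurement. Assumption 1 gives no bound on $b$ that is uniform in $d$.

The equilibria of (4) are the pairs $(w_f(x),x)$ for which $x$ is a zero of
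$$F(x):=-x+\mathrm P_K(x-G_df(x)).$$

**Definition 2.** A zero $y$ of $F$ is a *trap* if $y-G_df(y)\notin\partial K$, so that $F$ is $C^1$ near $y$, and the Jacobian $F'(y)$ is Hurwitz. $\square$

**Lemma 3.** Fix $d$ and $\alpha$, and let $y$ be a trap.

(i) Every cost sufficiently close to $f$ in $C^2$ has a trap close to $y$.

(ii) There is a neighborhood $O$ of $y$ with the following property. For every bounded set $W$ and all sufficiently small $\varepsilon$, the equilibrium $(w_f(y),y)$ of (4) is exponentially stable and attracts $W\times(O\cap K)$. $\square$

*Proof:* By (6), $G_df$ depends continuously on $f$ in the $C^1$ topology. Item (i) follows from the implicit function theorem.

For (ii) we use a composite Lyapunov function, as in Khalil (2002, Ch. 11). With $z:=\hat w-w_f(x)$,
$$\dot z=-\alpha(M+\omega\phi\phi^\top)z-w_f'(x)\dot x,\qquad \dot x=\varepsilon\big(F(x)+O(|z|)\big). \tag{7}$$
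Let $V$ be a quadratic Lyapunov function for $F$ at $y$, and put $V_\varepsilon:=V+\sqrt\varepsilon|z|^2$. On a small set $\{V\le\rho\}$, and for small $\varepsilon$,
$$\dot V_\varepsilon\le-c_1\varepsilon|x-y|^2+c_2\varepsilon|x-y||z|-c_3\sqrt\varepsilon|z|^2,$$
where $\rho$ and the $c_i$ are positive and independent of $\varepsilon$. The right-hand side is negative definite for small $\varepsilon$. Moreover, the invariant set $\{V_\varepsilon\le\rho\}$ then contains $W\times\{x\in K:V(x)<\rho/2\}$. ∎

### 3.2 Polynomials Slightly Beyond the Model

The next lemma shows that a polynomial of degree slightly above $d$ is close to $\mathcal P_d$, even if it has a high peak.

**Lemma 4.** Fix an integer $\ell\ge1$ and a number $s\ge0$.

(i) For $d<k\le d+\ell$, there is a univariate polynomial $U_k$ with $\deg(Z_k-U_k)\le d$ and $|U_k|\le Cd^\lambda$ on $[-1,1]$.

(ii) For every $u\in\mathcal P_{d+\ell}$ there is $\tilde u\in u+\mathcal P_d$ with
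$$\|\tilde u\|_{C^s}\le Cd^s\min\{\|u\|_\infty,\ d^{\lambda/2}\|u\|_2\}. \qquad\square$$

*Proof:* The argument has three steps.

*Step 1:* Let $U_k$ consist of the terms of (2) with $|k-2j|>d$. There are at most $2\ell$ of them. Each has $\min\{j,k-j\}<\ell$, so each is bounded by $Cd^\lambda$. The remaining terms form a polynomial of degree at most $d$ in $\cos\theta$. This proves (i).

*Step 2:* By duality, the uniform distance from $u$ to $\mathcal P_d$ equals $\int u\,dm$ for a signed measure $m$ of total variation at most one that annihilates $\mathcal P_d$. Lift $m$ evenly to $\mathbb S$. It then annihilates every spherical polynomial of degree at most $d$.

Put $m_k(\xi):=\int Z_k(\xi^\top\eta)\,dm(\eta)$. As in the positivity argument of Delsarte et al. (1977),
$$\|m_k\|_2^2=\iint Z_k\,dm\,dm=\iint U_k\,dm\,dm\le Cd^\lambda$$
for $d<k\le d+\ell$. Since $\int u\,dm=\sum_{k=d+1}^{d+\ell}\int um_k\,d\sigma$, we obtain
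$$\operatorname{dist}_\infty(u,\mathcal P_d)\le Cd^{\lambda/2}\|u\|_2.$$
Subtracting a best approximation from $u$, we see that it remains to prove (ii) with the bound $Cd^s\|u\|_\infty$.

*Step 3:* For $a\ge d$ and $v\in\mathcal P_{2d}$, define
$$R_av(x):=\int_0^1v(\rho x)\rho^{a-1}\,d\rho.$$
Then $\|R_av\|_\infty\le\|v\|_\infty/a$ and $x^\top\nabla R_av=v-aR_av$. Together with (1) and (A), this gives $\|\nabla R_av\|_\infty\le3\|v\|_\infty$.

Fix an integer $N\ge\max\{s,1\}$. Since $\partial_iR_a^N=R_{a+1}^{N-1}\partial_iR_a$, induction bounds each derivative of order $j\le N$ of $R_a^Nv$ by $3^jd^{j-N}\|v\|_\infty$. Interpolating between integer orders,
$$\|(dR_d)^Nv\|_{C^s}\le Cd^s\|v\|_\infty. \tag{8}$$

Now set
$$\tilde u:=\Big(I-\prod_{k=d+1}^{d+\ell}\big(I-(d+k)R_d\big)\Big)^Nu.$$
The operator $R_d$ multiplies homogeneous polynomials of degree $k$ by $1/(d+k)$. Hence $\tilde u$ and $u$ have the same homogeneous parts above degree $d$. The operator defining $\tilde u$ is $(dR_d)^N$ times a polynomial in $dR_d$ of bounded degree and bounded coefficients. Thus (8) completes the proof. ∎

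### 3.3 Learning with Arbitrary Recorded Data

Every record admits a small smooth function $v$ that the learning law mistakes for a function of unit size. The mistake persists after multiplication by any quadratic.

**Lemma 5.** Suppose that Assumption 1 holds and $0\le s<\lambda/2$. For every large $d$ there are $y_d\in K$ and polynomials $q,u$, with $v:=q-u$, such that:

(a) $\|v\|_{C^s}\le Cd^{s-\lambda/2}$;

(b) $q(y_d)=1$ and $u(y_d)=\max_Ku>0$;

(c) $L_d(hv)=hq$ for every $h\in\mathcal P_2$. $\square$

*Proof:* Consider the space
$$\mathcal N:=\Big\{u\in\mathcal P_{d+3}:\int ug\,d\mu=0\ \text{ for all }g\in\mathcal P_{d+2}\Big\}.$$
Whatever the record is, $\dim\mathcal N\ge cd^{2\lambda}$. For an $L^2(\sigma)$-orthonormal basis $\{u_i\}$ of $\mathcal N$, the function $\sum_iu_i^2$ has mean $\dim\mathcal N$. Let $y_d$ maximize this function, and let $u_*$ be $\sum_iu_i(y_d)u_i$ normalized in $L^2(\sigma)$. By the Cauchy–Schwarz inequality,
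$$u_*(y_d)=\|u_*\|_\infty\ge cd^\lambda.$$

Apply Lemma 4(ii) with degree $d-2$ and $\ell=5$. It gives $q_*\in\mathcal P_{d-2}$ with
$$\|u_*-q_*\|_{C^s}\le Cd^{s+\lambda/2}=o(d^\lambda).$$
In particular, $q_*(y_d)\ge cd^\lambda$. Dividing $q_*$ and $u_*$ by $q_*(y_d)$ gives polynomials $q$ and $u$ satisfying (a) and (b). For $h\in\mathcal P_2$, we have $hq\in\mathcal P_d$, while $hu$ is $\mu$-orthogonal to $\mathcal P_d$. This proves (c). ∎

### 3.4 Main Result

We now choose $h$ to vanish at $y_d$. The current measurement then agrees with the wrong model at that point and cannot correct it.

**Theorem 6.** (False optima for every record) Let $n\ge10$ and $2\le s<(n-1)/4$, and suppose that Assumption 1 holds. There is a strongly convex $f\in C^s$, with minimizer $x^*$ in the interior of $K$, such that for infinitely many $d$ system (4) has a trap at distance at least $1/4$ from $x^*$. $\square$

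*Proof:* Take $y_d,q,u,v$ from Lemma 5. Put $\mathbf n_d:=y_d$ if $y_d\in\partial K$, and $\mathbf n_d:=0$ otherwise. Let $Q:=I-\mathbf n_d\mathbf n_d^\top$. Since $y_d$ maximizes $u$ on $K$,
$$Q\nabla u(y_d)=0. \tag{9}$$

*Step 1:* Write $Qb(y_d)=|Qb(y_d)|\beta_d$ with $|\beta_d|=1$. Restrict $d$ to a subsequence along which $y_d\to\bar y$ and $\beta_d\to\beta$. Choose $x^\circ$ orthogonal to $\bar y$ and $\beta$, with $|x^\circ|=1/2$. Then $|\bar y-x^\circ|\ge1/2$ and $(\beta-8x^\circ)^\top(\bar y-x^\circ)\ge1$. The quadratic
$$f_0(x):=\tfrac12(x-x^\circ)^\top H(\bar y-x^\circ,\ \beta-8x^\circ)(x-x^\circ)$$
is therefore strongly convex, and $\beta^\top\nabla f_0(\bar y)=1$.

Work in the closure of the polynomials in $C^s$. Let $\mathcal U$ be an open ball around $f_0$ in this Banach space. Take it so small that every $f\in\mathcal U$ has a positive definite Hessian on $K$, has its minimizer within $1/8$ of $x^\circ$, and satisfies $\beta^\top\nabla f(\bar y)>0$.

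Let $\mathcal O_d$ be the set of $f\in\mathcal U$ that have a trap at distance less than $1/8$ from $\bar y$ at degree $d$. By Lemma 3(i), this set is open.

*Step 2:* Fix a polynomial $g\in\mathcal U$, and take $d\ge\deg g$ large in the subsequence. Define $h\in\mathcal P_2$ by the following conditions at $y_d$:
$$h=0,\qquad \nabla h=a:=-\mathbf n_d-\nabla g,\qquad \nabla^2h=I-\nabla^2g-a\nabla v^\top-\nabla v\,a^\top.$$
The coefficients of $h$ stay bounded as $d$ grows. By Lemma 5(a), the cost $f:=g+hv$ tends to $g$ in $C^s$.

By Lemma 5(c), $L_df=g+hq$ and $f-L_df=-hu$. Thus (6) becomes
$$G_df=\nabla g+\nabla(hq)-hu\,b.$$
At $y_d$, this field equals $-\mathbf n_d$. Using $q=u+v$, its Jacobian there is
$$J=I+a\nabla u^\top+\nabla u\,a^\top-u\,ba^\top.$$

The point $y_d+\mathbf n_d$ is not on $\partial K$, and its projection onto $K$ is $y_d$. Hence $F(y_d)=0$ and
$$F'(y_d)=-I+\frac{Q(I-J)}{1+|\mathbf n_d|}.$$
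The matrix $Q(I-J)$ has the same eigenvalues as $Q(I-J)Q$. By (9), the latter equals $u\,(Qb)(Qa)^\top$. Its only possibly nonzero eigenvalue is
$$u\,a^\top Qb=-u(y_d)\,|Qb(y_d)|\,\beta_d^\top\nabla g(y_d),$$
which is nonpositive for large $d$. All eigenvalues of $F'(y_d)$ are therefore at most $-1$, however large $b$ is. So $f\in\mathcal O_d$ for large $d$.

*Step 3:* Polynomials are dense in $\mathcal U$. By Step 2, the open set $\bigcup_{d\ge j}\mathcal O_d$ is dense in $\mathcal U$ for every $j$. Baire's theorem gives a residual subset of $\mathcal U$ whose members lie in infinitely many $\mathcal O_d$. For each such cost, the traps are at distance at least $1/2-1/8-1/8=1/4$ from the minimizer. ∎

**Remark 7.** By Lemma 3(ii), these traps attract solutions from any bounded set of initial weights when $\varepsilon$ is small and $x(0)$ is nearby. The cost is convex and $C^2$ on a neighborhood of $K$, and polynomials approximate it together with its gradient. Hence the conclusion of Theorem 7 of Poveda et al. (2019) fails in this setting, and no stronger condition on preassigned sites restores it. The difficulty lies in their Lemma 5. The residual radius there is an approximation error divided by a richness constant, and that constant also depends on the number of basis functions. $\square$

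### 3.5 Records with Moderate Leverage

The *leverage* $\Lambda_d:=\max_K\omega\kappa$ measures how far one new measurement can outweigh the whole record. A bound on it gives a higher barrier.

**Assumption 8.** The regressor lists the monomials of degree at most $d$. There are constants $c_0>0$ and $\gamma\ge0$ such that $\bar k\le d^{c_0}$ and $\Lambda_d\le c_0d^\gamma$ for all large $d$. $\square$

**Theorem 9.** (Smoothness barrier) Suppose that Assumptions 1 and 8 hold and $2\le s<(n+1-\gamma)/2$. There are costs $f_d$, bounded in $C^s$ and satisfying $\nabla^2f_d\succeq I/20$, with the following property. For every large $d$ and all gains, system (4) with cost $f_d$ has an equilibrium at distance at least $1/4$ from the minimizer. $\square$

*Proof:* We find a large residual, show that it rises over a short distance, and show that the term $b$ cannot account for the rise.

*Step 1:* We begin with the averaging argument behind the bound of Sündermann (1984). Let $\{Y_i\}$ be an $L^2(\sigma)$-orthonormal basis of the orthogonal complement of $\mathcal P_d$ in $\mathcal P_{d+1}$. Put
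$$u_\xi(\eta):=\tfrac12\big(U_{d+1}(\xi^\top\eta)+U_{d+1}(\xi^\top\bar\eta)\big).$$
By Lemma 4(i), $\|u_\xi\|_\infty\le Cd^\lambda$ and $u_\xi-\sum_iY_i(\xi)Y_i\in\mathcal P_d$. Therefore
$$\int(u_\xi-L_du_\xi)(\xi)\,d\sigma(\xi)=\sum_i\int Y_i(Y_i-L_dY_i)\,d\sigma=\sum_i1\ge cd^{2\lambda}.$$
Choose $\xi$ where the integrand is at least its mean, normalize $u_\xi$, and apply Lemma 4(ii). We obtain a polynomial $u$ with $\|u\|_{C^s}\le Cd^s$ whose residual $r:=L_du-u$ satisfies
$$m:=\|r\|_\infty\ge cd^\lambda.$$
Changing the sign of $u$ if needed, we have $r(\xi_0)=m$ at a point $\xi_0$ of the closed upper hemisphere.

*Step 2:* Put $A:=2\sqrt{1+\Lambda_d}$ and $\rho:=C_1(\log d)/d$. We claim that, for a large constant $C_1$, some $\xi_1\in\mathbb S$ within distance $\rho$ of $\xi_0$ satisfies $r(\xi_1)\le m/(2A)$.

Let $j:=\lfloor d/2\rfloor$. Let $\psi$ be the Chebyshev polynomial of degree $j$ for the interval $[-1,\cos\rho]$, normalized by $\psi(1)=1$. The affine map of this interval onto $[-1,1]$ sends $1$ to $1+2\tan^2(\rho/2)\ge\cosh(\rho/2)$. Hence $|\psi|\le2e^{-j\rho/2}$ on $[-1,\cos\rho]$, and $\psi\ge0$ on $[\cos\rho,1]$.

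The polynomial $q(\eta):=\psi(\xi_0^\top\eta)+\psi(\xi_0^\top\bar\eta)$ lies in $\mathcal P_j$ and has $q(\xi_0)\ge1/2$. At points of the upper hemisphere farther than $\rho$ from $\xi_0$, it satisfies $|q|\le4e^{-j\rho/2}$. If the claim were false, the normal equations and (5) would give
$$0=\int rq^2\,d\mu\ge\frac m{2A}\cdot\frac{\omega(\xi_0)}{4\Lambda_d}-32\,m\,\bar k\,e^{-j\rho}.$$
The quantities $A$, $\Lambda_d$, $\bar k$ and $1/\omega$ are bounded by powers of $d$. The right-hand side is thus positive for large $C_1$, which proves the claim.

*Step 3:* As a function of $z=x_i^2$, the polynomial $1+|\phi|^2$ is a nonnegative combination of sums $1+z+\dots+z^k$ with $k\le d$. The logarithmic derivative of each such sum lies between $0$ and $\min\{d,(1-z)^{-1}\}\le\sqrt{d/(1-z)}$. Since $|\nabla_{\mathbb S}x_i^2|=2|x_i|\sqrt{1-x_i^2}$, we get
$$|\nabla_{\mathbb S}\log\omega|\le4\sqrt{nd}.$$
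Furthermore,
$$b=\tfrac12\nabla\log(1+\omega\kappa)-\frac{\omega\kappa}{2(1+\omega\kappa)}\nabla\log\omega.$$

Project the shortest arc from $\xi_1$ to $\xi_0$ onto $K$. The resulting path has length at most $\rho$. The line integral of $b$ over any of its subarcs is at most
$$\tfrac12\log(1+\Lambda_d)+2\sqrt{nd}\,\rho\le\log A.$$
By (6), $\nabla r=rb+(G_du-\nabla u)$. Variation of constants along the path gives
$$m\le\frac m2+A\rho\,\|G_du-\nabla u\|_\infty.$$
Since $\|\nabla u\|_\infty\le Cd^s$ is of smaller order than $m/(A\rho)$, it follows that
$$\|G_du\|_\infty\ge c\,d^{(n+1-\gamma)/2}/\log d.$$

*Step 4:* Put $v:=\pm u/\|G_du\|_\infty$, so that $\|v\|_{C^s}\to0$. At some $y\in K$, the vector $e:=G_dv(y)$ has unit length. Choose the sign so that $e^\top y\le0$, and set $z:=e/2-y$. Then $e^\top z\ge1/2$ and $1/2\le|z|\le3/2$.

On a plane containing $e$ and $z$, the matrix $H(z,e)$ has trace at most $3$ and determinant at least $2/9$. It is the identity on the orthogonal complement. Its eigenvalues thus lie in $[2/27,3]$. Define
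$$f_d(x):=\tfrac12(x-e/2)^\top H(z,e)(x-e/2)+v(x).$$
These costs satisfy the stated bounds for large $d$. Since $G_d$ is exact on quadratics, $G_df_d(y)=-e+e=0$, so $y$ gives an equilibrium. The minimizer is within $o(1)$ of $e/2$, whereas $|y-e/2|\ge1/2$. ∎

## 4. APPLICATION: A RECORD THAT MATCHES THE BARRIER

We now show that the exponent in Theorem 9 is sharp for $\gamma=0$. The record approximates the weight $(1-|x|^2)^{-3/2}$ inside the ball and puts a much larger weight on its boundary.

**Theorem 10.** (Convergence above the barrier) Let $n\ge4$. For all large $d$ there are records satisfying Assumptions 1 and 8 with $\Lambda_d\le1$ such that, for every $s>(n+1)/2$ and $f\in C^s$,
$$\|G_df-\nabla f\|_\infty\le Cd^{(n+1)/2-s}(\log d)\,\|f\|_{C^s}. \tag{10}$$

If $f$ is also convex, with set of minimizers $\mathcal A$, then for every $\nu>0$ there is $d^*$ with the following property. For $d\ge d^*$, $\alpha>0$ and all sufficiently small $\varepsilon$, every solution of (4) satisfies $\operatorname{dist}(x(t),\mathcal A)\le\nu$ for all large $t$. A single $d^*$ serves any $C^s$-bounded class of costs with a common strong convexity constant. $\square$

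*Proof:* We analyze an ideal projection, reproduce it with finite data, and then close the loop.

*Step 1:* Let $\sigma_\partial$ be the uniform probability measure on $\partial K$. Every element of $\mathcal P_d$ has a unique form $p_0+\tau^2q$, where $p_0\in\mathcal P_d$ is harmonic, $q\in\mathcal P_{d-2}$, and $\tau^2=1-|x|^2$. This splitting is standard in spectral approximation; see Li and Xu (2014). For continuous $u$, define $Tu=p_0+\tau^2q$ by
$$\int(u-Tu)Y\,d\sigma_\partial=0,\qquad\int(u-Tu)g\,d\sigma=0 \tag{11}$$
for all harmonic $Y\in\mathcal P_d$ and all $g\in\mathcal P_{d-2}$. The first equations determine $p_0$, and the second then determine $q$. So $T$ is a projection onto $\mathcal P_d$. We claim that
$$\|Tu\|_{C^1}\le Cd^{\lambda+1}(\log d)\|u\|_\infty. \tag{12}$$

The harmonic polynomials in $\mathcal P_d$ form a rotation-invariant space of dimension $O(d^{2\lambda})$. By Cauchy–Schwarz and the maximum principle, they satisfy
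$$\|Y\|_\infty\le Cd^\lambda\|Y\|_{L^2(\sigma_\partial)}. \tag{13}$$
A homogeneous harmonic of degree $k$ has $\int|\nabla Y|^2d\sigma_\partial=k(2k+n-2)\int Y^2d\sigma_\partial$, and gradients of different degrees are orthogonal. Applying (13) to $p_0$ and its partial derivatives gives $\|p_0\|_{C^1}\le Cd^{\lambda+1}\|u\|_\infty$.

Let $u_H$ be the harmonic extension of $u|_{\partial K}$, so that $\|u-u_H\|_\infty\le2\|u\|_\infty$. The function $u_H-p_0$ is orthogonal to $\mathcal P_d$ on every sphere in $K$ centered at the origin. Hence (11) gives $\int(\tau q)(\tau g)\,d\sigma=\int(u-u_H)g\,d\sigma$. Taking $\tau g$ to be the reproducing kernel of $\tau\mathcal P_{d-2}$, we obtain
$$(\tau q)(\xi)=\int\frac{D(\xi^\top\eta)-D(\xi^\top\bar\eta)}{2\tau_\eta}\,(u-u_H)(\eta)\,d\sigma(\eta).$$
Use the value bound in (3) where $|\tau_\eta|\ge1/d$, and the derivative bound elsewhere. With $\theta$ the angle between $\xi$ and $\eta$, symmetry gives
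$$|(\tau q)(\xi)|\le Cd^\lambda\|u\|_\infty\int\frac{d\sigma(\eta)}{(\sin\theta)^{\lambda+1}(|\tau_\eta|+1/d)}.$$
Slicing by $\tau_\eta$ shows that $(|\tau_\eta|+1/d)^{-1}$ has integral at most $C\rho^{n-1}\log d$ over any cap of radius $\rho$. Sum over dyadic caps around $\pm\xi$. The sum converges because $n-1>\lambda+1$, so
$$\|\tau q\|_\infty\le Cd^\lambda(\log d)\|u\|_\infty.$$

Since $\tau q$ vanishes on the equator, (A) gives
$$\|q\|_\infty\le Cd\,\|\tau q\|_\infty. \tag{14}$$
By (1), $\tau^2|\nabla q|\le|\tau\nabla_{\mathbb S}q|\le|\nabla_{\mathbb S}(\tau q)|+|q|$. As $\nabla(\tau^2q)=-2xq+\tau^2\nabla q$, we conclude that $\|\tau^2q\|_{C^1}\le Cd\|\tau q\|_\infty$. This proves (12). Combining (12) with (D),
$$\|f-Tf\|_{C^1}\le Cd^{\lambda+1-s}(\log d)\|f\|_{C^s}. \tag{15}$$

*Step 2:* Let $\delta:=d^{-N}$, where $N$ will depend only on $n$. Partition $K$ and $\partial K$ into $O(\delta^{-n})$ cells of diameter at most $\delta$. Move the mass of each cell to one of its points, and contract the points for $K$ by the factor $1-\delta$. This gives discrete probability measures $\sigma'$ and $\sigma'_\partial$. They reproduce the $\sigma$- and $\sigma_\partial$-integrals of any $g\in C^1$ to within $2\delta\|\nabla g\|_\infty$, and $\tau^2\ge\delta$ on the support of $\sigma'$.

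Set
$$\mu^\circ:=\delta^{-2}\sigma'_\partial+\tau^{-2}\sigma',$$
and record each atom $y$ exactly $\lceil\delta^{-n-1}\mu^\circ(\{y\})/\omega(y)\rceil$ times. Then $\bar k$ is bounded by a power of $d$. Since $\omega\le1$,
$$\delta^{n+1}\mu=\mu^\circ+\mu',\qquad\mu'\ge0,\qquad\mu'(K)\le C\delta.$$
For large $N$ and $g\in\mathcal P_d$, fact (A) gives
$$\int g^2\,d\mu\ge\delta^{-n-1}\big(cd^{-n}-4\delta d^2\big)\|g\|_\infty^2\ge2d^2\|g\|_\infty^2.$$
Thus $M\succ0$ and $\kappa\le1/(2d^2)$. In particular $\Lambda_d\le1$, and (A) applied to $\kappa\in\mathcal P_{2d}$ gives $|b|\le1$.

*Step 3:* Let $r:=f-L_df$. Test the normal equations with $\delta^2Y$ and with $\tau^2g$, where $Y$ and $g$ are as in (11). By Step 2 and (A),
$$\Big|\int rY\,d\sigma_\partial\Big|\le\zeta\|Y\|_\infty,\qquad\Big|\int rg\,d\sigma\Big|\le\zeta\|g\|_\infty,\qquad\zeta:=C\delta d^2\|r\|_{C^1}.$$
Write $Tr=p_0+\tau^2q$. Taking $Y=p_0$ and $g=q$ in (11) gives
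$$\|p_0\|^2_{L^2(\sigma_\partial)}\le\zeta\|p_0\|_\infty,\qquad\|\tau q\|_2^2\le(\zeta+\|p_0\|_\infty)\|q\|_\infty.$$
By (13), (14) and (A), we get $\|p_0\|_\infty\le Cd^{n-1}\zeta$ and $\|q\|_\infty\le Cd^{2n+1}\zeta$. Hence, for large $N$,
$$\|Tr\|_{C^1}\le C\delta d^{2n+5}\|r\|_{C^1}\le\tfrac12\|r\|_{C^1}.$$
Since $r=(f-Tf)+Tr$, we have $\|r\|_{C^1}\le2\|f-Tf\|_{C^1}$. Now (6), (15) and $|b|\le1$ imply (10).

*Step 4:* Following Antipin (1994), consider
$$V:=f-\min_Kf+\tfrac12\operatorname{dist}(\cdot,\mathcal A)^2.$$
Let $x^*$ be the minimizer nearest to $x$, and let $y:=\mathrm P_K(x-\nabla f(x))$. The projection inequality $(y-x+\nabla f(x))^\top(y-x^*)\le0$ and convexity give
$$\nabla V(x)^\top(y-x)\le-\big(f(x)-\min_Kf\big).$$
Since $\mathrm P_K$ is nonexpansive, the solutions of (4) satisfy
$$\varepsilon^{-1}\dot V\le-(f-\min_Kf)+(\|\nabla f\|_\infty+2)\,|\nabla\phi^\top\hat w-\nabla f|.$$

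For fixed $d$ and $\alpha$, equation (7) and $|\dot x|\le2\varepsilon$ give $\limsup_{t\to\infty}|\hat w-w_f(x)|=O(\varepsilon)$. By (10), the last term above is eventually as small as we wish, provided that $d$ is large and then $\varepsilon$ is small.

On the compact set $\{x\in K:V\ge\nu^2/2\}$, the function $f-\min_Kf$ has a positive lower bound. Every solution therefore enters $\{V\le\nu^2/2\}$ and stays there. If $f$ is $m$-strongly convex, then $V\le(1+1/m)(f-\min_Kf)$, so this lower bound is uniform over the class. ∎

## 5. CONCLUSION

For projected DEES with polynomial regressors on the ball and preassigned sites, the smoothness needed for convergence grows linearly with the dimension. When $2\le s<(n-1)/4$, every sequence of full-rank records leaves stable false optima, at infinitely many degrees, for some strongly convex cost. For $n\ge4$, monomials, and records of polynomial size and bounded leverage, the critical smoothness for uniform convergence is $(n+1)/2$.

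The two lower bounds differ in kind. Theorem 6 gives a single cost and attracting equilibria. In Theorem 9 the cost depends on the degree, and stability is not asserted. We have not settled the endpoint $s=(n+1)/2$, nor whether unrestricted records can succeed between the two exponents. Other constraint sets, non-polynomial bases, and sites chosen adaptively from the cost are not covered.
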